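# Generalized Linear Bandits with $k$ Indices

Claude

*Autonomous unpublished manuscript*

## 1 Generalized Linear Model with $k$ indices

The agent is given a finite set $\mathcal X$ of arms in the unit ball of $\mathbb R^d$, $d\ge2$. A *parameter* is a matrix $\Theta\in\mathbb R^{k\times d}$, $1\le k\le d$, whose rows have norm at most 1. A *link* is a function $\mu:\mathbb R^k\to[0,1]$ that is 1-Lipschitz for $\|\cdot\|_\infty$. No lower bound on its slope is imposed. Pulling $x_t$ returns

$$R_t=\mu(\Theta_*x_t)+\eta_t,\tag{1}$$

where $\Theta_*$ is unknown and $\eta_t$ is 1-subgaussian given the past and $x_t$. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\big(\max_{x\in\mathcal X}\mu(\Theta_*x)-\mu(\Theta_*x_t)\big)$.

An unstructured Lipschitz bandit in dimension $\alpha$ has regret $T^{(\alpha+1)/(\alpha+2)}$ up to logarithms [2]. Accordingly, let $D(d,k)$ be the infimum of those $\alpha$ for which some agent has regret $O(T^{(\alpha+1)/(\alpha+2)})$ uniformly over arm sets, links and parameters. Implicit constants may depend on $d$ and $k$. We prove that, for an absolute constant $C$,

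$$\boxed{\;d-\frac{d-k}{2^k}\;\le\;D(d,k)\;\le\;d-\frac d{2^k}+\frac{Cd}{\log d}.\;}\tag{2}$$

So for every fixed $k$,

$$\lim_{d\to\infty}D(d,k)/d=1-2^{-k}.$$

One index saves half of the ambient dimension, and each further index halves the saving. The limit is the same if the link is known, if it is nondecreasing in every coordinate, or if the arm set changes adversarially between rounds. The bounds in (2) match only to leading order: the upper one improves on the trivial value $d$ only when $\log d>C2^k$.

Zimmert's note [1] treats one monotone index. It proves a $T^{3/5}$ lower bound on the circle and proposes the rate $T^{(d+1)/(d+3)}$ on the sphere, which corresponds to dimension $(d-1)/2$. Rajaraman et al. [3] study one known link on the ball. In related models, regret exponents that depend on $k$ alone are available under gradient or distributional conditions that make the indices easy to estimate [4, 5, 6]. Statement (2) gives the price of dropping such conditions.

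The underlying geometric question is the minimal distance problem for points and flats of codimension $k$. For lines in the plane its exponent is $3/2$, by the upper bound of Cohen, Pohoata and Zakharov [7] and the construction of Pohoata [8]. Lemma 3 and Theorem 5 prove both bounds in (2) for this problem too.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|h\|$ is the operator norm of a matrix $h$.

## 2 Lower bounds for a known link

As in [1], we hide one good arm among many arms of reward zero. With several indices the hiding can be nested. The first index singles out a group of arms, the second a subgroup, and so on.

**Theorem 1.** *Suppose that either*

1. *$\beta=\sum_{l=1}^k(d-l)2^{-l}$, which exceeds $(1-2^{-k})d-2$, or*
2. *$0<\beta<d-(d-k)2^{-k}$.*

*For every large $T$ there are an arm set and a link, both revealed to the agent, such that under standard Gaussian noise every agent has*
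$$\mathrm{Reg}(T)\ge c\,T^{(\beta+1)/(\beta+2)}$$
*for some parameter. Here $c=c(d,k,\beta)>0$. In case 1 the link is nondecreasing in every coordinate.*

**Corollary 1.1.** *If $k\ge\log_2d$, then $D(d,k)\ge d-1$.*

*Proof of Theorem 1.* Call a family $(x_i,\Theta_i)_{i\le n}$ of points of the unit ball and parameters *$\epsilon$-separated* if

$$\|\Theta_i(x_j-x_i)\|_\infty\ge\epsilon\qquad\text{for all }i\ne j.\tag{3}$$

Call it *aligned* if $\Theta_ix_i$ is the same vector $z^*$ for all $i$. We construct two such families.

**Lemma 2.** *Let $\beta$ be as in case 1. For small $\epsilon$ there is an aligned family of size at least $c\epsilon^{-\beta}$ in which, for all $i\ne j$, some coordinate of $\Theta_i(x_j-x_i)$ is at most $-\epsilon$.*

*Proof.* We use induction on $k$ over all $d\ge k$, starting from a single point at $k=0$. Choose $c\epsilon^{-(d-1)/2}$ unit vectors $e$ at mutual distance at least $5\sqrt\epsilon$. In each $e^\perp$ place a copy of the family for $(d-1,k-1,\sqrt\epsilon)$. For each member $(y,\Theta')$ of that copy, take

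$$x=e/2+\sqrt\epsilon\,y,\qquad \Theta=\begin{pmatrix}e^T\\ \Theta'\end{pmatrix}.$$

Then $|x|\le1$, and $\Theta x=(1/2,\sqrt\epsilon\,\Theta'y)$ is constant.

If another point $x'$ has the same $e$, some row of $\Theta'$ gives a value at most $-\sqrt\epsilon\cdot\sqrt\epsilon$ on $x'-x$. Otherwise $x'=e'/2+\sqrt\epsilon\,y'$ with $y'\perp e'$ and $\delta=|e-e'|\ge5\sqrt\epsilon$. In that case

$$e^T(x'-x)=-\delta^2/4+\sqrt\epsilon\,(e-e')^Ty'\le-\delta^2/4+\sqrt\epsilon\,\delta\le-\epsilon .$$

The exponents satisfy $\beta(d,k)=\frac{d-1}2+\frac12\beta(d-1,k-1)$, which gives the stated sum. □

For $k=1$ and $d=2$, the next construction is Pohoata's [8], and the use of trace and norm is his. The new ingredient is a digit expansion in which the size of the digits is squared at each level.

**Lemma 3.** *Let $\beta$ be as in case 2. For small $\epsilon$ there is an aligned $\epsilon$-separated family of size at least $c\epsilon^{-\beta}$.*

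*Proof.* Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real number field of degree $m$. The fields $\mathbb Q(\cos(2\pi/p))$ show that $m$ can be arbitrarily large. Constants may depend on the field.

For a vector $v$ over $\mathcal O$ put $\|v\|_{\rm tr}^2=\mathrm{Tr}(v^Tv)$. This is the sum of the squared norms of the conjugates of $v$, and it is at least 1 if $v\ne0$. Under this norm $\mathcal O$ is a lattice of rank $m$, and its elements of trace zero form a lattice of rank $m-1$.

For a large integer $P$ set

$$Q=P^{2^k},\qquad P_l=P^{2^{l-1}},\qquad N_l=Q/P_l^2\qquad(1\le l\le k).$$

The $N_l$ are decreasing integers, and $N_lP_l=N_{l-1}$ for $l\ge2$. The family is indexed by all sequences $(p_l,t_l)_{l\le k}$ with

$$p_l\in\mathcal O^{d-k},\quad\|p_l\|_{\rm tr}\le\frac{P_l}{4k},\qquad t_l\in\mathcal O,\quad\mathrm{Tr}\,t_l=0,\quad\|t_l\|_{\rm tr}\le Q.$$

Since $\prod_lP_l=Q^{1-2^{-k}}$, there are at least $cQ^{m\beta_0-k}$ of them, where $\beta_0=d-(d-k)2^{-k}$. Define

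$$w_l=\sum_{j\ge l}N_jp_j,\qquad y_l=N_l\,p_l^Tp_l+2p_l^Tw_{l+1}+t_l,$$

with $w_{k+1}=0$. Note that $\|w_{l+1}\|_{\rm tr}\le N_l/4$. Before normalization, the point is $x=(w_1,y_1,\dots,y_k)$ and row $l$ of its parameter is $\theta_l=(-2p_l,e_l)$, where $e_l$ is the $l$-th basis vector of $\mathbb R^k$.

Take a second sequence, marked by primes, and let $l$ be the first level at which the two differ. Put $v=p_l'-p_l$. Then $w_1'-w_1=N_lv+w_{l+1}'-w_{l+1}$, and expanding gives

$$\zeta:=\theta_l^T(x'-x)=t_l'-t_l+N_l\,v^Tv+2v^Tw_{l+1}'.$$

If $v=0$, then $\zeta=t_l'-t_l\ne0$. If $v\ne0$, then $\mathrm{Tr}\,\zeta\ge N_l(\|v\|_{\rm tr}^2-\|v\|_{\rm tr}/2)>0$. So $\zeta$ is a nonzero algebraic integer. Its conjugates are at most $3Q$ in absolute value, and their product is a nonzero integer. Hence $|\zeta|\ge(3Q)^{1-m}$.

It remains to normalize. We have $|w_1|\le Q$, $|y_l|\le2Q$, $|\theta_l|\le Q$ and $|\theta_l^Tx|\le2Q^2$. Add $4Q^2$ to every $y_l$, so that $\theta_l^Tx\in[2Q^2,6Q^2]$, and divide $\theta_l$ by this number. Then divide all points by $6kQ^2$. Points and rows now have norm at most 1, and the family is aligned and $cQ^{-m-3}$-separated.

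The largest $P$ for which this separation is at least $\epsilon$ gives size at least $c\epsilon^{-(m\beta_0-k)/(m+3)}$. For large $m$ the exponent exceeds $\beta$. □

Now use the points $x_i$ as arms, with the link

$$\mu(z)=\min\Big\{\epsilon,\big(\epsilon+\min_l(z_l-z_l^*)\big)_+\Big\}\ \text{ in case 1},\qquad \mu(z)=\big(\epsilon-\|z-z^*\|_\infty\big)_+\ \text{ in case 2}.$$

In both cases $\mu(\Theta_ix_j)=\epsilon\mathbf 1\{i=j\}$, so the standard argument for $n$ arms applies [11]. Let $n_i$ be the expected number of pulls of $x_i$ when all means are zero. By Pinsker's inequality, the expected number under $\Theta_i$ is at most $n_i+T\epsilon\sqrt{n_i}/2$. The average of these bounds over $i$ is at most $T/n+T\epsilon\sqrt{T/n}/2$.

If $n\ge\max\{2,4T\epsilon^2\}$, some $\Theta_i$ therefore causes regret at least $\epsilon T/4$. Take $\epsilon=(c/(4T))^{1/(\beta+2)}$. □

**Remark.** The flat $x_i+\ker\Theta_i$ is at distance at least $\epsilon$ from every other point of a separated family. With $k=d-1$, Lemma 3 thus gives $\epsilon^{-(d-2^{1-d})+o(1)}$ points, each on a line that stays $\epsilon$ away from all the others.

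In $\mathbb R^3$ the exponent is $11/4$. Stacking copies of the planar example [8] gives $5/2$, and the exponent is known to be below 3 [10]. The exponent $d-\gamma$ was reached in [9] in dimension $\exp(O(1/\gamma))$. Here dimension $O(\log(1/\gamma))$ suffices.

## 3 $\mu$ independent upper bound for Exp4 on a projection net

### 3.1 Problem assumptions

In this section:

- the agent knows $d$, $k$ and $T$, but neither $\mu$ nor $\Theta_*$;
- the link need not be monotone;
- the arm set is either fixed, or is a finite set $\mathcal X_t$ that may depend on the past and is shown at the start of round $t$. In the second case, regret is measured against the best arm of each round.

Let $N(\epsilon)$ be the largest size of an $\epsilon$-separated family. Call $S\subset\mathcal X$ a *projection net of precision $\epsilon$* if for every $x\in\mathcal X$ and every parameter $\Theta$ there is $x'\in S$ with $\|\Theta(x'-x)\|_\infty\le\epsilon$.

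The algorithm replaces the arm set by a small projection net and runs Exp4 [11] on it.

### 3.2 Results

In both theorems $C$ is a suitable absolute constant and

$$\alpha=(1-2^{-k})d+Cd/\log d .$$

**Theorem 4.** *For a fixed arm set, the algorithm has*
$$\mathrm{Reg}(T)=O\big(T^{(\alpha+1)/(\alpha+2)}(\log T)^{3/2}\big).$$
*For changing arm sets the same holds with $\alpha+k$ in place of $\alpha$. The implicit constant depends only on $d$ and $k$.*

**Theorem 5.** *For $0<\epsilon\le1$, we have $N(\epsilon)\le C_{d,k}\,\epsilon^{-\alpha}$.*

The first theorem follows from the second through a covering lemma.

**Lemma 6.** *Every arm set has a projection net of precision $4\epsilon$ with at most $1+2N(\epsilon)d(k+1)\log(3/\epsilon)$ elements.*

*Proof.* Take an $\epsilon$-net of $\mathcal X$ inside $\mathcal X$, and a rowwise $\epsilon$-net of the parameters. Together they form at most $(3/\epsilon)^{d(k+1)}$ pairs. Say that $x'$ covers the pair $(x,\Theta)$ if $\|\Theta(x'-x)\|_\infty<\epsilon$.

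Among any $n$ pairs, join two by an edge if the point of one covers the other. Independent sets are $\epsilon$-separated, so Turán's theorem gives at least $n^2/(2N(\epsilon))-n/2$ edges. Each point also covers its own pair. Hence some point covers at least $n/(2N(\epsilon))$ of the pairs.

Greedy selection therefore covers all pairs with the stated number of points. Passing from the nets to general $x$ and $\Theta$ adds errors $\epsilon$ and $2\epsilon$. □

*Proof of Theorem 4.* By Lemma 6 and Theorem 5, the nets have $K=O(\epsilon^{-\alpha}\log(3/\epsilon))$ elements. Restricting to them costs at most $4\epsilon$ per round.

With $K$ actions, $E\ge2$ experts and rewards in $[0,1]$, Exp4 has expected regret at most $\sqrt{2TK\log E}$ against each fixed expert, also for adaptively chosen rewards and advice [12, Theorem 4.2]. We clip the payoffs to $[-2\sqrt{\log T},1+2\sqrt{\log T}]$ and rescale. Clipping changes each conditional mean by $O(1/T)$, and rescaling multiplies the bound by $O(\sqrt{\log T})$.

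For fixed arms, use the $K$ constant experts and $\epsilon=T^{-1/(\alpha+2)}$.

For changing arms, take a sup-norm $\epsilon$-cover of the links on $[-1,1]^k$ and a rowwise $\epsilon$-net of the parameters. The Kolmogorov–Tikhomirov entropy bound gives $\log E=O(\epsilon^{-k})$ for the number of pairs $(\tilde\mu,\tilde\Theta)$. Each pair recommends a maximizer of $\tilde\mu(\tilde\Theta x)$ in the current net. The pair nearest to $(\mu,\Theta_*)$ loses at most $8\epsilon$ per round in total. Take $\epsilon=T^{-1/(\alpha+k+2)}$. □

We turn to Theorem 5. The points of a separated family are $\epsilon$ apart, so $N(\epsilon)\le(3/\epsilon)^d$. For large $C$, this settles the cases where $d$ is bounded or $k>\log(d+1)$. From now on, $r=d+1$ exceeds a sufficiently large absolute constant and $k\le\log r$. Put

$$\Delta=\frac{800r}{\log r}\le r,\qquad\rho=r+\Delta,\qquad a_l=2^{-l}\rho,\qquad a=\sum_{l\le k}a_l=\rho-a_k .$$

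For $h\in GL_k$ with singular values $\tau_1\le\dots\le\tau_k$, define

$$\Psi(h)=\prod_{l\le k}\min\{1,\tau_l\}^{a_l}.$$

**Proposition 7.** *Let finitely many $u_i\in\mathbb R^r$ and $A_i\in\mathbb R^{k\times r}$ satisfy $A_iu_i=0$, and $|A_iu_j|\ge1$ for $i\ne j$. Then for all $g\in GL_r$ and $h\in GL_k$,*

$$Z(g,h):=\Psi(h)\sum_i\exp\Big(-\tfrac12|gu_i|^2-\tfrac12|hA_ig^{-1}|^2\Big)\le C_{r,k}.$$

*Proof of Theorem 5.* Given (3), take $u_i=(x_i,1)$ and $A_i=\epsilon^{-1}(\Theta_i,-\Theta_ix_i)$. Then $Z(I,\epsilon I)\ge ne^{-1-k}\epsilon^a$, and $a\le(1-2^{-k})d+1+\Delta\le\alpha$. □

The plan for Proposition 7 is as follows. Separation leaves a hole around the origin in the distribution of the vectors $A_iu_j$. At a maximizer of $Z$, this distribution is both concentrated and, after slight smoothing, very regular. Its density is then close to a polynomial, which limits how deep the hole can be.

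Maximizing a normalized mass and then applying a Fourier estimate is the strategy of [7], which builds on work of Roth. Their initial incidence estimate is replaced here by a second variation and the polynomial approximation. The optimization over $GL_r$ is in the spirit of Forster's normalization [13].

Two further lemmas are needed. The first explains the exponents $2^{-l}$. For $s\ge1$ and a unit vector $c\in\mathbb R^k$, write $b_{s,c}=I+(s-1)cc^T$.

**Lemma 8.** *Let $\|h\|\le1$ and $\kappa=(1+s^2|h^Tc|^2)^{1/2}$. Then*

$$\Psi(sh)\,\Psi(b_{s,c}h)\ge(s/\kappa)^\rho\,\Psi(h)^2.$$

*If $s\|h\|\le1$, then moreover $\Psi(sh)=s^a\Psi(h)$ and $\Psi(b_{s,c}h)\ge s^{a_k}\Psi(h)$.*

*Proof.* Let $\tau_l'$ be the singular values of $b_{s,c}h$. Their squares are the eigenvalues of $h^Th+(s^2-1)h^Tcc^Th$. By interlacing and by taking determinants,

$$\tau_l\le\tau_l'\le\tau_{l+1}\ \ (l<k),\qquad\tau_k\le\tau_k'\le\kappa,\qquad\prod_l\tau_l'/\tau_l=s.$$

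The last sentence of the lemma follows, because no singular value is truncated in that case.

In general, put $J_l=\prod_{j\ge l}\min\{1,\tau_j'\}/\tau_j$ and $J_{k+1}=1$. Then $J_l\le s$, and telescoping gives $J_l\le1/\tau_l$. Only $\tau_k'$ can exceed 1, so $J_1\ge s/\kappa$. Since $a_{l-1}=2a_l$,

$$\frac{\Psi(sh)}{\Psi(h)}=\prod_l\min\{s,1/\tau_l\}^{a_l}\ge\prod_lJ_l^{a_l},\qquad \frac{\Psi(b_{s,c}h)}{\Psi(h)}=\prod_l\Big(\frac{J_l}{J_{l+1}}\Big)^{a_l}=J_1^{a_1}\prod_{l\ge2}J_l^{-a_l}.$$

The product of the two ratios is at least $J_1^{2a_1}=J_1^\rho$. □

The second is a Gaussian form of the double large sieve of Bombieri and Iwaniec [14]. We prove it because the dependence on $r$ matters.

**Lemma 9.** *Let $P,Q$ be measures of mass at most 1 on the ball of radius $4\sqrt r$ about the origin in $\mathbb R^r$. For $\lambda\ge1$ there is $s\in[\lambda,2\lambda]$ such that*

$$\Big|\iint e^{\mathrm i\lambda u^Tv}\,dP(u)\,dQ(v)\Big|^2\le e^{36r}s^rP^*Q^*,$$

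*where $P^*$ and $Q^*$ are the largest masses of balls of radius $\sqrt r/s$.*

*Proof.* Choose $s$ so that $\gamma s=\lambda$, where $\gamma=s^2/(1+s^2)\in[1/2,1]$. Gaussian integration gives

$$\iint e^{\mathrm isx^Ty-s^2|x-u|^2/2-s^2|y-v|^2/2}\,dx\,dy=(2\pi/s^2)^r\gamma^{r/2}e^{\mathrm i\lambda u^Tv-\gamma(|u|^2+|v|^2)/2}.$$

Define $F_P(x)=\int e^{\gamma|u|^2/2-s^2|x-u|^2/2}dP(u)$, and $F_Q$ likewise. By this identity and Plancherel's theorem, the integral $\mathcal I$ in the lemma satisfies

$$(2\pi/s^2)^r\gamma^{r/2}|\mathcal I|\le(2\pi/s)^{r/2}\|F_P\|_2\|F_Q\|_2 .$$

We have $\|F_P\|_1\le e^{8r}(2\pi/s^2)^{r/2}$. Tiling space by cubes of side $1/s$ gives $\|F_P\|_\infty\le e^{8r}4^rP^*$, because $\sum_{j\in\mathbb Z}e^{-(|j|-1/2)_+^2/2}<4$. Using $\|F\|_2^2\le\|F\|_1\|F\|_\infty$, we get $|\mathcal I|^2\le(32e^{32})^rs^rP^*Q^*$. □

*Proof of Proposition 7.* We use induction on $k$ with $r$ fixed. For $k=0$ there is at most one index and $Z\le1$.

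Let $k\ge1$. Multiplying every $A_i$ by $3rk$ reduces $\sup Z$ by a factor of at most $(3rk)^a$. We may therefore assume that $M_{ij}=A_iu_j$ satisfies

$$|M_{ij}|\ge3rk\qquad(i\ne j).\tag{4}$$

Take a maximizing sequence $(g_\nu,h_\nu)$ for $Z$. Lowering singular values above 1 to 1 cannot decrease $Z$, so assume $\|h_\nu\|\le1$. Since $\Psi(h_\nu)$ is bounded away from zero, a subsequence of $h_\nu$ converges to an invertible $h$.

Along a further subsequence, each $(g_\nu u_i,h_\nu A_ig_\nu^{-1})$ converges or tends to infinity. Discard the indices of the second kind and rename the limits $(u_i,A_i)$. Then

$$A_iu_j=hM_{ij},\qquad\sup Z=\Psi(h)W,$$

where $W=\sum_ie^{-L_i/2}$ and $L_i=|u_i|^2+|A_i|^2$. Passing to the limit in $Z(gg_\nu,bh_\nu)\le\sup Z$ gives, for all $g\in GL_r$ and $b\in GL_k$,

$$\sum_i\exp\Big(-\tfrac12|gu_i|^2-\tfrac12|bA_ig^{-1}|^2\Big)\le W\,\frac{\Psi(h)}{\Psi(bh)}.\tag{5}$$

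Let $\pi_i=e^{-L_i/2}/W\le1/W$. Expectations below refer to a random index with law $\pi$. Taking $g=I/\sqrt2$ and $b=I/2$ in (5) gives $\mathbb Ee^{L/4}\le2^a\le4^r$. Hence, with $I_0=\{i:L_i\le16r\}$,

$$\mathbb EL\le6r,\qquad\mathbb EL^2\le300r^2,\qquad\pi(I_0)\ge1-e^{-2r}.\tag{6}$$

We must bound $\Psi(h)W$. There are two cases.

### 3.3 $\|h\|>1/(rk)$

Here one row can be removed. Orthogonal changes of basis in $\mathbb R^k$ let us assume $h=\mathrm{diag}(\tau_1,\dots,\tau_k)$.

Partition $I_0$ into classes in which the $u_i$ have diameter at most $1/(4r^{3/2}k)$. The number of classes is bounded in terms of $r$ and $k$. Within a class,

$$|hM_{ij}|=|A_i(u_j-u_i)|\le1/(rk),$$

so the last coordinate of $M_{ij}$ is at most 1 in absolute value. By (4), the other coordinates have norm at least 1 when $i\ne j$.

Apply the induction hypothesis to the class, using the first $k-1$ rows of $h^{-1}A_i$, at $g=I$ and $h'=\mathrm{diag}(\tau_1,\dots,\tau_{k-1})$. As $\Psi(h')\ge\Psi(h)$, it gives

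$$\Psi(h)\sum_{i\in\text{class}}e^{-L_i/2}\le C_{r,k-1}.$$

Summing over the classes and using $\pi(I_0)\ge1/2$ bounds $\Psi(h)W$.

### 3.4 $\|h\|\le1/(rk)$

Cauchy–Schwarz only shows that $A_iu_j$ is typically of order at most $r$. Maximality improves this to about $\sqrt r$.

**Lemma 10.** *For independent $i,j\sim\pi$, we have $\mathbb E|A_iu_j|^2\le r\log r$.*

*Proof.* We first bound $u$ and $A$ from below. For $s^2=1+t\in[1,2]$, use $(g,b)=(sI,sI)$ and $(g,b)=(I,b_{s,c})$ in (5). Lemma 8 gives

$$\mathbb Ee^{-t|u|^2/2}\le(1+t)^{-a/2},\qquad\mathbb Ee^{-t|A^Tc|^2/2}\le(1+t)^{-a_k/2}.$$

Apply Markov's inequality with $t=\Delta/(16r)$ and use $\log(1+t)\ge t-t^2/2$. Each of the events $|u|^2\le a-\Delta/8$ and $|A^Tc|^2\le a_k-\Delta/8$ then has probability at most $e^{-\Delta^2/(512r)}$.

Take a union bound over a $1/(32r)$-net of unit vectors $c$, of size at most $(96r)^k$. On $I_0$, moving to the nearest net point changes $|A^Tc|^2$ by at most 1. Thus, outside an event $\mathcal B$ of probability at most $r^{-10}$,

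$$|u|^2\ge a-\Delta/4,\qquad\min_{|c|=1}|A^Tc|^2\ge a_k-\Delta/4.\tag{7}$$

Next take $b=I$ and $g=e^{tH/2}$, with $H$ symmetric. The left side of (5) is maximal at $t=0$. Its first derivative shows that

$$\Sigma:=\mathbb E\,uu^T=\mathbb E\,A^TA,$$

so $\operatorname{tr}\Sigma\le3r$ by (6). Its second derivative shows that

$$\tfrac14\,\mathbb E\big(\operatorname{tr}H(uu^T-A^TA)\big)^2\le\operatorname{tr}(H^2\Sigma).$$

Let $e$ be a unit eigenvector for the largest eigenvalue $\sigma$ of $\Sigma$. Put $H=ey^T+ye^T$ and sum over $y$ in an orthonormal basis. The matrices $H^2$ sum to $(r+2)ee^T+I$. The left sides sum to $\mathbb E|(u^Te)u-A^TAe|^2$, whose cross term vanishes because $Au=0$. Therefore

$$\mathbb E\big[(u^Te)^2|u|^2+|A^TAe|^2\big]\le(r+2)\sigma+3r.\tag{8}$$

We have $\mathbb E(u^Te)^2=\mathbb E|Ae|^2=\sigma$ and $a+a_k=r+\Delta$. By (7), the left side of (8) is at least

$$(r+\Delta/2)\sigma-\rho\,\mathbb E[L\mathbf 1_{\mathcal B}]\ge(r+\Delta/2)\sigma-1,$$

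where the last step uses (6) and Cauchy–Schwarz. Hence $\sigma\le8r/\Delta$, and

$$\mathbb E|A_iu_j|^2=\operatorname{tr}\Sigma^2\le24r^2/\Delta\le r\log r.\qquad\square$$

**Lemma 11.** *Let $\varphi(\xi)=\sum_{i,j\in I_0}\pi_i\pi_je^{\mathrm i\xi^TA_iu_j}$. For $|\xi|\ge1$,*

$$|\varphi(\xi)|\le e^{40r}|\xi|^{-\Delta/2}\max\{1,|h^T\xi|\}^r.$$

*Proof.* Write $\xi=\lambda c$ with $|c|=1$, and put $v_i=A_i^Tc$. We apply Lemma 9 to the laws $P$ of $u_i$ and $Q$ of $v_i$ under $\pi$ restricted to $I_0$. To bound the mass of a small ball, we magnify it by a linear map and use (5).

*The bound on $P^*$.* Consider the $i\in I_0$ with $|u_i-x|\le\sqrt r/s$, and take $b=sI$. If $|x|\le\sqrt r/s$, let $g=sI$. Otherwise let $g$ multiply the line through $x$ by $\sqrt r/|x|$ and its orthogonal complement by $s$.

In both cases $|gu_i|\le2\sqrt r$. Since $A_ix=A_i(x-u_i)$,

$$|sA_ig^{-1}|^2\le|A_i|^2+\frac{s^2}r|A_ix|^2\le2|A_i|^2.$$

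Each such index therefore contributes at least $e^{-18r}$ to (5). As $\pi_i\le1/W$,

$$P^*\le e^{18r}\,\Psi(h)/\Psi(sh).$$

*The bound on $Q^*$.* Consider the $i\in I_0$ with $|v_i-y|\le\sqrt r/s$, and take $b=b_{s,c}$. If $|y|\le\sqrt r/s$, let $g=I$. Otherwise let $g$ multiply the line through $y$ by $s|y|/\sqrt r$ and fix its orthogonal complement.

In both cases $s|g^{-1}v_i|\le2\sqrt r$, so $|bA_ig^{-1}|^2\le|A_i|^2+4r$. Since $u_i^Ty=u_i^T(y-v_i)$,

$$|gu_i|^2\le|u_i|^2+\frac{s^2}r(u_i^Ty)^2\le2|u_i|^2.$$

As before,

$$Q^*\le e^{18r}\,\Psi(h)/\Psi(b_{s,c}h).$$

Lemmas 8 and 9 now give $|\varphi(\xi)|^2\le e^{72r}s^{-\Delta}\kappa^\rho$. The claim follows from $s\ge|\xi|$, $\rho\le2r$ and $\kappa^2\le5\max\{1,|h^T\xi|\}^2$. □

We can now finish the proof. Let $G$ be a sum of $r$ independent uniform vectors in $[-\sqrt k,\sqrt k]^k$. Then $|G|\le rk$, and $G$ has a continuous density bounded by 1. Its characteristic function at $\zeta$ is a product of sinc functions, of modulus at most $\max\{1,|\zeta|\}^{-r}$.

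Let $f$ be the density of $A_iu_j+hG$ restricted to the event $i,j\in I_0$, where $i,j\sim\pi$ and $G$ are independent. It has three properties.

**It is small near zero.** If $z=h(M_{ij}+G)$ and $|z|\le\tau_1$, then $|M_{ij}|\le rk+1$. By (4) this forces $i=j$. Hence

$$f(z)\le\frac{\sum_i\pi_i^2}{|\det h|}\le\frac{\tau_1^{-k}}W\qquad(|z|\le\tau_1).\tag{9}$$

**It is large somewhere nearby.** Put $B=2r^{3/5}$. By Lemma 10, (6) and $|hG|\le1$, the ball of radius $B$ has mass at least $1/2$. So it contains a point $z_0$ with $f(z_0)\ge\frac12(2B)^{-k}\ge r^{-k}$.

**It is smooth.** Put $\Lambda=r^{1/10}$, so that $e^{40r}=\Lambda^{\Delta/2}$. Lemma 11 gives

$$|\hat f(\xi)|\le\min\{1,(\Lambda/|\xi|)^{\Delta/2}\}.$$

Let $q=\lfloor\Delta/4\rfloor$, so that $q+k+1\le\Delta/2$, and let $F(t)=f(tz_0)$. Fourier inversion and polar coordinates give

$$|F^{(q)}(t)|\le B^q(2\pi)^{-k}\int|\xi|^q|\hat f(\xi)|\,d\xi\le B^q\Lambda^{q+k}.$$

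Let $p$ be the Taylor polynomial of $F$ at zero of degree $q-1$. Since $B\Lambda=2r^{7/10}$, while $q$ is of order $r/\log r$ and $k\le\log r$,

$$|F(t)-p(t)|\le\Lambda^k(eB\Lambda/q)^q|t|^q\le8^{-q}|t|^q.\tag{10}$$

In particular $p(1)\ge r^{-k}-8^{-q}\ge2^{-q}$.

Put $t_0=\tau_1/B<1$. Chebyshev's growth inequality for polynomials states that $|p(1)|\le(2/t_0)^{q-1}\max_{|t|\le t_0}|p(t)|$. Together with (10) it yields

$$\max_{|t|\le t_0}F(t)\ge2^{-q}(t_0/2)^{q-1}-8^{-q}t_0^q\ge(t_0/4)^q.$$

Comparing this with (9) gives $W\le(4B)^q\tau_1^{-q-k}$. Finally, $\Psi(h)\le\tau_1^{a_1}$ and $a_1=\rho/2\ge q+k$. Hence $\Psi(h)W\le(4B)^q$, which depends only on $r$.

This proves Proposition 7, and with it Theorems 4 and 5. □

Theorems 1 and 4 together give (2). We do not know whether the lower bound in (2) is the exact value of $D(d,k)$ for $2\le k<d$.
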